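\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Null}{Null}

\title{Sharp counts of the local minimizers and saddle points\\ of the generalized trust-region subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ai, Zhang and Yuan proved that the Generalized Trust-Region subproblem $(GTR)$ and its Equality-constrained version $(GTRE)$ have at most two local-nonglobal minimizers when the two Hessians are jointly definite. We extend this count to the isolated KKT points of every Morse index, with no assumption on the data. Firstly, at most $3k+3$ of these points have index $k$, and at most $4k+3$ have index at most $k$. Both bounds are tight, and for $(GTRE)$ the exact maxima are found in every dimension. Secondly, let $\kappa$ be the least number of nonpositive eigenvalues of a Lagrangian Hessian, so that $\kappa=0$ means joint positive definiteness. Then no index occurs more than $3\kappa+4$ times, and we determine exactly which counts can be reached simultaneously for a given $\kappa$. Finally, the index sequences of generic instances are completely classified.
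\end{abstract}

\noindent{\bf Keywords } Generalized trust-region subproblem, Local-nonglobal minimizers, Saddle points, Morse index, Real rational functions

\noindent{\bf Mathematics Subject Classification } 90C20, 90C26, 90C46, 26C15

\section{Introduction}
This paper is concerned with the Generalized Trust-Region subproblem
\begin{equation}
\begin{array}{lcl}
(GTR)&\underset{x\in\R^n}{\min}&f_0(x)=x^TA_0x+2b_0^Tx\\
&\mbox{s.t.}&f_1(x)=x^TA_1x+2b_1^Tx+c_1\leq0,
\end{array}
\end{equation}
and with its Equality-constrained version
\begin{equation}
(GTRE)\qquad\min_{x\in\R^n}\{f_0(x)\mid f_1(x)=0\},
\end{equation}
for arbitrary $A_0,A_1\in\mathcal{S}^n$, $b_0,b_1\in\R^n$ and $c_1\in\R$. Write $A(\mu)=A_0+\mu A_1$ and $b(\mu)=b_0+\mu b_1$. By a \emph{KKT point} we mean a vector $x$ such that
\begin{equation}\label{eq:kkt}
f_1(x)=0,\qquad g:=A_1x+b_1\ne0,\qquad A(\mu)x+b(\mu)=0
\end{equation}
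for some multiplier $\mu\in\R$, which is then unique. Its (Morse) \emph{index} is the number of negative eigenvalues of the form $A(\mu)$ restricted to the tangent space $g^\perp$, and it is \emph{nondegenerate} if this restriction is nonsingular. A KKT point that is a local minimizer has index $0$. In general the index counts the independent directions of negative curvature along the feasible set. We ask how many KKT points of each index there can be. Only those that are isolated in the set of KKT points are counted, since the others may form continua.

For $A_1\succ0$ the subject is classical. In 1965, Forsythe and Golub \cite{forsythe1965} showed that a quadratic function has at most $2n$ stationary values on a sphere. In 1994, Mart\'{i}nez \cite{martinez1994} proved that it has at most one local-nonglobal minimizer on a sphere or a ball. In 1998, Lucidi, Palagi and Roma \cite{lucidi1998} bounded the number of distinct multipliers on a ball in terms of the number of negative eigenvalues of $A_0$.

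For a general $A_1$, the global minimizers were characterized by Mor\'{e} \cite{more1993}. The local-nonglobal ones have been counted when $A_0$ and $A_1$ are \emph{jointly positive} (or \emph{negative}) \emph{definite}, that is, when $A(\mu)\succ0$ (or $\prec0$) for some $\mu$. In 2020, Taati and Salahi \cite{taati2020} gave the bound $2n+1$. In 2021, Wang, Song and Xia \cite{wang2021} lowered it to $\min\{\operatorname{rank}(A_1)+1,n\}$. In 2024, Ai, Zhang and Yuan \cite{ai2024} (see also \cite{ai2027}) settled a conjecture of \cite{song2023}: the tight bound is two in the jointly positive definite case, and one in the jointly negative definite case. Recently, Wu and Xia \cite{wu2026} used the optimality conditions of \cite{ai2024} to find the gradient exponents at strict local minimizers. To our knowledge, no bound independent of $n$ has been given for the saddle points of a fixed index on an arbitrary quadric. The nearest result that we know is topological: Lerario \cite{lerario2012} bounded the $k$th Betti number of a smooth intersection of two real projective quadrics by $2(k+2)$.

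Let $N_k$ be the number of isolated KKT points of index $k$. At such a point $A(\mu)$ has $k$ or $k+1$ negative eigenvalues, and we let $N_k^*$ count the points at which it has $k+1$. The minimizers counted in \cite{ai2024} all contribute to $N_0^*$. Define the \emph{defect}
\[
\kappa=\min_{\mu\in\R}\,\#\{\mbox{nonpositive eigenvalues of }A(\mu)\},
\]
which vanishes exactly in the jointly positive definite case. Our contributions are the following.
\begin{itemize}
\item Every instance satisfies $N_k\le3k+3$ and $N_0+\cdots+N_k\le4k+3$. Both bounds are attained whenever $n\ge2k+2$, and the exact maxima are also found for smaller $n$ (Theorem \ref{th:fixed-n}).
\item For every $k$ one has the tight bounds $N_k^*\le2\kappa+2$ and $N_k\le3\kappa+4$. The bound two of \cite{ai2024} is the case $\kappa=k=0$ of the first. More precisely, for each $\kappa$ we determine all the counts that can be reached simultaneously (Theorems \ref{th:upper} and \ref{th:lower}).
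\item For generic instances, three explicit conditions characterize the possible sequences of indices, listed in the order of the multipliers (Theorem \ref{th:sequence}).
\end{itemize}
The proofs in \cite{ai2024,martinez1994} use convexity or monotonicity properties of a secular function between consecutive poles, and these properties are lost without joint definiteness. We regard the Lagrangian dual function instead as a map of the Riemann sphere. The device of cutting the sphere along the preimage of the real line and applying the Riemann--Hurwitz formula to the parts is taken from the theory of real rational functions; see Eremenko and Gabrielov \cite{eremenko2002} and especially Natanzon, Shapiro and Vainshtein \cite{natanzon2002}.

Section \ref{sec:basic} describes the dual function and reduces the count to generic instances. Section \ref{sec:number} proves the bounds and their tightness, and Section \ref{sec:class} contains the classification.

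\textbf{Notation:} $\mathcal{S}^n$ is the space of real symmetric matrices of order $n$. For $A\in\mathcal{S}^n$, $\ind(A)$ is the number of its negative eigenvalues, and $\Null(A)$ is its null space. Eigenvalues are always counted with multiplicity. We put $\nu(\mu)=\ind(A(\mu))$, and the \emph{level} of a KKT point is the value of $\nu$ at its multiplier. Inequalities between power series in $t$ are meant coefficientwise. Additive constants in $f_0$ are ignored.

\section{Basic properties of the KKT points}\label{sec:basic}

\subsection{On the dual function}
If $\det A(\mu)\not\equiv0$, define the rational functions
\[
x(\mu)=-A(\mu)^{-1}b(\mu),\qquad d(\mu)=f_0(x(\mu))+\mu f_1(x(\mu)).
\]
The first lemma is the usual derivative test of \cite{martinez1994,taati2020}, stated for an arbitrary index.

\begin{lemma}\label{lem:index}
Suppose that $A(\mu)$ is nonsingular. Then $d'(\mu)=f_1(x(\mu))$. If $x(\mu)$ is a KKT point, its index is $\nu(\mu)$ when $d''(\mu)<0$ and $\nu(\mu)-1$ when $d''(\mu)\ge0$. It is degenerate if and only if $d''(\mu)=0$.
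\end{lemma}

\begin{proof}
Put $H=A(\mu)$, $g=A_1x(\mu)+b_1$ and $w=H^{-1}g$. Differentiation gives $x'=-w$, $d'=f_1(x(\mu))$ and $d''=-2w^THw$. At a KKT point $w\neq0$, and $g^\perp$ is the $H$-orthogonal complement of $w$. If $w^THw\ne0$, then $\R^n=g^\perp\oplus\R w$ and the claim follows. Otherwise, splitting off a plane of signature $(1,1)$ that contains $w$ shows that the restriction of $H$ to $g^\perp$ has null space $\R w$ and $\nu(\mu)-1$ negative eigenvalues.
\end{proof}

\begin{definition}
A nonconstant real rational function is \emph{simple} if all its poles and critical points on the Riemann sphere are simple. An instance of $(GTRE)$ is \emph{generic} if $d$ is defined, is simple of degree $n+1$, and has a pole at $\infty$.
\end{definition}

Recall that a rational function of degree $D$ has $2D-2$ critical points, counted with multiplicity.

\begin{lemma}\label{lem:generic}
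For a generic instance, let $\lambda_i$ be the finite real poles of $d$, let $\sigma_i=\pm1$ be the sign of $d'$ near $\lambda_i$, and let $C$ be the number of conjugate pairs of nonreal poles. Then the KKT points are nondegenerate and correspond bijectively, through their multipliers, to the real zeros of $d'$. Moreover,
\begin{equation}\label{eq:level}
\nu(\mu)=C+\#\{i\mid\sigma_i(\mu-\lambda_i)<0\}.
\end{equation}
Conversely, every simple function of degree $n+1\geq2$ with a pole at $\infty$ is, up to an additive constant, the dual function of a generic instance.
\end{lemma}

\begin{proof}
The $n$ finite poles are distinct roots of $\det A(\mu)$. So $A_1$ is nonsingular, and we may translate $x$ to make $b_1=0$. Null vectors of $A(\mu)$ at the $n$ roots form a basis of $\mathbb{C}^n$ that is orthogonal for the bilinear form $A_1$. Normalize them by $e^TA_1e=\pm1$ for a real root and by $e^TA_1e=1/2$ for a nonreal root $\zeta_l$. Writing $x=\sum_iu_ie_i+\sum_l(z_le_l+\bar z_l\bar e_l)$ with $u_i\in\R$ and $z_l\in\mathbb{C}$, one gets the standard normal form
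\begin{equation}\label{eq:normal}
\begin{aligned}
f_1&=\gamma+\sum_i\sigma_iu_i^2+\sum_l\re z_l^2,\\
f_0&=\sum_i(-\sigma_i\lambda_iu_i^2+2r_iu_i)+\sum_l\re(-\zeta_lz_l^2+2\rho_lz_l),
\end{aligned}
\end{equation}
with some signs $\sigma_i$. For real $\mu$ it gives
\begin{equation}\label{eq:partial}
d(\mu)=\gamma\mu-\sum_i\frac{\sigma_ir_i^2}{\mu-\lambda_i}-\sum_l\re\frac{\rho_l^2}{\mu-\zeta_l}.
\end{equation}
As the degree is $n+1$, the numbers $\gamma$, $r_i$ and $\rho_l$ are nonzero. In particular $\sigma_i$ is the sign of $d'$ near $\lambda_i$. Since $\gamma\ne0$, every feasible point has $g\neq0$. Since $r_i\ne0$, no $\lambda_i$ is a multiplier. Lemma \ref{lem:index} now gives the first claim. Formula \eqref{eq:level} holds because each form $\re((\mu-\zeta_l)z_l^2)$ has signature $(1,1)$. For the converse, write the partial fraction expansion of the given function as in \eqref{eq:partial} and define the instance by \eqref{eq:normal}.
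\end{proof}

\subsection{On the real poles and critical points}
By the two lemmas above, the indices of a generic instance depend only on the following data.

\begin{definition}
A \emph{pattern} on the oriented circle $\R\cup\{\infty\}$ consists of:
an even number $N\ge0$ of \emph{critical points}, which divide the circle into open \emph{arcs} (the whole circle is one arc if $N=0$); alternating signs on the arcs; a finite nonempty set of \emph{poles} on the arcs; and an integer $C\ge0$. An arc is \emph{occupied} if it contains a pole, and $P$ denotes the number of occupied arcs. Patterns are considered up to orientation-preserving homeomorphisms of the circle.
\end{definition}

A simple function $d$ with a pole on the circle has a pattern. It is given by the critical points and poles on the circle, the signs of $d'$, and the number $C$ of conjugate pairs of nonreal poles. A real M\"obius substitution with positive determinant moves any chosen pole on the circle to $\infty$, and preserves both simplicity and the pattern.

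\begin{lemma}\label{lem:insert}
Let $\xi$ be neither a pole nor a critical point in the pattern of a simple function. Each of the following changes near $\xi$ yields again the pattern of a simple function:
{\bf (i)} inserting a pole; {\bf (ii)} inserting two critical points with a pole between them; {\bf (iii)} inserting $0$, $2$ or $4$ critical points and increasing $C$ by one.
\end{lemma}

\begin{proof}
Let the function be $d$, of degree $D$ and with a pole at $\infty$. Choose $\varphi(u)=-1/u$ for (i), $\varphi(u)=1/u$ for (ii), and $\varphi(u)=au/(1+u^2)$ with $a=1,-2,9$ for (iii). The numerators of $1+\varphi'$ are, respectively,
\[
u^2+1,\quad u^2-1,\quad u^4+u^2+2,\quad u^4+4u^2-1,\quad u^4-7u^2+10.
\]
Each has $2\deg\varphi$ distinct roots, of which $0,2,0,2,4$ are real. For small $\varepsilon>0$ put
\[
d_\varepsilon(\mu)=d(\mu)+\varepsilon d'(\xi)\,\varphi\big((\mu-\xi)/\varepsilon\big).
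\]
This function has simple poles and degree $D+\deg\varphi$. As $\varepsilon\to0$, $d_\varepsilon'\to d'$ away from $\xi$, and $d_\varepsilon'(\xi+\varepsilon u)\to d'(\xi)(1+\varphi'(u))$, in both cases locally uniformly off the poles. By Hurwitz's theorem, each of the $2D-2+2\deg\varphi$ zeros of the two limits gives one simple zero of $d'_\varepsilon$. By symmetry under conjugation, it is real exactly when the limiting zero is. The degree leaves room for no other critical points.
\end{proof}

The next theorem is the key to the paper. It says that the bound $2D-2$ on the real critical points survives when all the poles on one arc are counted only once, and that there is no further restriction.

\begin{theorem}\label{th:pattern}
A pattern belongs to some simple function if and only if
\begin{equation}\label{eq:key}
N\le2P+4C-2.
\end{equation}
\end{theorem}

\begin{proof}
Let $R$ be the number of poles on the circle.

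{\bf ``$\Longrightarrow$''.} The function $d$ has degree $R+2C$. Let $G$ be a connected component of
\[
\{z\in\mathbb{C}\mid\operatorname{Im}z>0,\ d(z)\notin\R\cup\{\infty\}\}.
\]
Since $d$ maps the circle into itself, $G$ is a component of the full preimage of the upper or the lower half-plane. Hence $d$ maps $G$ properly onto that half-plane, with some degree $e_G$. By the Riemann--Hurwitz formula, $G$ contains $e_G-\chi(G)\ge e_G-1$ critical points, where $\chi(G)\le 1$ is the Euler characteristic of the plane domain $G$.

At each point of an arc $J$, pole or not, $d$ is a local biholomorphism of the sphere that respects the circle. So the upper half of a suitable neighborhood of the point lies in a single component $G$. This component is locally constant along $J$, and hence constant. We say that $J$ is attached to it. Suppose that the arcs attached to $G$ carry $m\ge1$ poles in total. A point of $d(G)$ with large modulus has a preimage in $G$ near each of these poles, so $e_G\ge m$ and $G$ contains at least $m-1$ critical points.

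There are at most $P$ such components, and their numbers $m$ add up to $R$. Thus the upper half-plane contains at least $R-P$ critical points, and so does the lower one. Therefore $N+2(R-P)\le2(R+2C)-2$, which is \eqref{eq:key}.

{\bf ``$\Longleftarrow$''.} We use induction on $R$. If $R=1$, then \eqref{eq:key} reads $N\le4C$. Start from $d(\mu)=\pm\mu$ and apply Lemma \ref{lem:insert}(iii) $C$ times.

Let $R\ge2$. If some arc has two poles, delete one of them. This leaves \eqref{eq:key} unchanged, and Lemma \ref{lem:insert}(i) restores the pole. Otherwise $P=R\ge2$. We then delete an occupied arc together with its pole and its endpoints, merging its neighbors. Lemma \ref{lem:insert}(ii) reverses this step, so it suffices to preserve \eqref{eq:key}. If some arc is unoccupied, then $N\ge4$, and we delete an occupied arc next to an unoccupied one. This lowers $N$ by two and $P$ by one. If all arcs are occupied, the new pattern has $N-2$ critical points and $\max\{N-2,1\}$ occupied arcs, and it satisfies \eqref{eq:key} because $N$ is even.
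\end{proof}

\begin{corollary}\label{cor:dense}
The generic instances are dense among all instances of dimension $n$.
\end{corollary}

\begin{proof}
One has $d=\Gamma/\Delta$, where $\Delta=\det A(\mu)$ and $\Gamma=\det\left[\begin{smallmatrix}A(\mu)&b(\mu)\\ b(\mu)^T&\mu c_1\end{smallmatrix}\right]$. An instance is generic exactly when $\deg\Delta=n$, $\deg\Gamma=n+1$, the two are coprime, and $\Delta$ and $\Gamma'\Delta-\Gamma\Delta'$ have only simple roots. By resultants and discriminants, this is the nonvanishing of one polynomial in the data. That polynomial is not zero, by Lemma \ref{lem:generic} and Theorem \ref{th:pattern} applied with $N=C=0$ and $n+1$ poles.
\end{proof}

\subsection{On the isolated KKT points}
A nondegenerate KKT point is isolated. By the implicit function theorem, it persists with the same index under small changes of the data, and its level cannot drop. A degenerate point may disappear, so the perturbation has to be chosen with care.

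\begin{lemma}\label{lem:types}
Let $x^*$ be an isolated KKT point with multiplier $\mu^*$, and put $Z=\Null(A(\mu^*))$. Then $x^*$ is of one of three types:
\begin{itemize}
\item[\bf (a)] $Z=\{0\}$;
\item[\bf (b)] $Z\ne\{0\}$, $g\perp Z$, and $A_1$ is definite on $Z$;
\item[\bf (c)] $Z=\R v$ with $g^Tv\ne0$.
\end{itemize}
For types (a) and (b), $d$ is defined and $d'\not\equiv0$. A point of type (c) is nondegenerate; call it \emph{exceptional} if $v^TA_1v=0$. The level of $x^*$ is at least $\kappa-1$ if $x^*$ is exceptional, and at least $\kappa$ otherwise.
\end{lemma}

\begin{proof}
Every small $v\in Z$ with $2g^Tv+v^TA_1v=0$ gives a KKT point $x^*+v$. If $g\not\perp Z$, this equation defines a smooth hypersurface of $Z$ near $0$, so $\dim Z=1$. If $g\perp Z$, it defines a cone, which must be $\{0\}$. This gives the three types. In type (c), $g^\perp$ is a complement of $Z$, so $A(\mu^*)$ is nonsingular on it. At an exceptional point the number of nonpositive eigenvalues of $A(\mu^*)$ is the level plus one, so the level is at least $\kappa-1$.

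In all other cases $Z=\{0\}$ or $A_1$ is definite on $Z$. Then $\R^n=Z\oplus Y$, where $Y$ is the $A_1$-orthogonal complement of $Z$. In this splitting
\begin{equation}\label{eq:split}
A(\mu)=(\mu-\mu^*)A_1|_Z\ \oplus\ A(\mu)|_Y,
\end{equation}
and $A(\mu^*)|_Y$ is nonsingular. So $A(\mu)$ is nonsingular for $\mu\ne\mu^*$ near $\mu^*$. On one side of $\mu^*$ it has exactly $\nu(\mu^*)$ negative eigenvalues, which gives $\kappa\le\nu(\mu^*)$.

For types (a) and (b), \eqref{eq:split} and $g\perp Z$ show that $x(\mu)-x^*=-(\mu-\mu^*)A(\mu)^{-1}g\to0$ as $\mu\to\mu^*$. If $d'\equiv0$, the points $x(\mu)$ would be KKT points converging to $x^*$. They differ from $x^*$ by uniqueness of the multiplier, which contradicts isolation.
\end{proof}

\begin{theorem}\label{th:perturb}
Mark a finite nonempty set of isolated KKT points of an instance with defect $\kappa$. Then there is an arbitrarily close generic instance with the following properties.
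\begin{itemize}
\item[\bf (i)] The marked points correspond to distinct KKT points of it with the same indices. The level of each of these is at least $\kappa$ and at least the original level.
\item[\bf (ii)] It has $\nu(\mu_0)=\kappa$ for some $\mu_0\in\R$ that is neither a pole nor a multiplier.
\item[\bf (iii)] The number $\ind(A_1)$ is unchanged.
\end{itemize}
In particular, every instance has at most $2n$ isolated KKT points.
\end{theorem}

\begin{proof}
Throughout the proof, $\kappa$ is the defect of the original instance.

\emph{Step 1: removing type (b).} Let $x^*$ be a marked point of type (b), and write $x=x^*+u+y$ with $u\in Z$ and $y\in Y$, as in \eqref{eq:split}. The variables separate in both $f_0$ and $f_1$, with no linear terms in $u$. The only KKT point with multiplier $\mu^*$ is $x^*$. Every KKT point has $u=0$, and its tangent space is the sum of $Z$ and a subspace of $Y$.

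Add $\varepsilon\|u\|^2$ to $f_0$, with $\varepsilon>0$ small. The function $d$ is unchanged, and the marked points remain KKT points with the same multipliers. The point $x^*$ becomes of type (a) and keeps its index and level. At the other marked points the first block of \eqref{eq:split} is nonsingular, so they keep their indices, levels, null spaces and types. After repeating this, all marked points are of type (a) or (c), and $d'\not\equiv0$ if type (a) occurs.

\emph{Step 2: choosing a perturbation.} We construct a polynomial $q$ of degree at most two, with quadratic part $x^TSx$, such that
\begin{equation}\label{eq:q1}
v^TSv<0\quad\mbox{for the null vector $v$ of each exceptional marked point.}
\end{equation}
A degenerate marked point is of type (a), and its multiplier $\mu^*$ is a zero of $d'$ of finite order $m\ge2$. At each such $\mu^*$ we also require that $\theta(\mu)=q(x(\mu))$ satisfy
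\begin{equation}\label{eq:q2}
\begin{cases}
\theta(\mu^*)=0,\ \ \theta'(\mu^*)=-d'''(\mu^*),&\mbox{if }m=2,\\
\theta(\mu^*)=\theta'(\mu^*)=0,\ \ \theta''(\mu^*)=1,&\mbox{if }m\ge3.
\end{cases}
\end{equation}
If no marked point is degenerate, take $q=-\|x\|^2$. Otherwise, translate $x$ and add a multiple of $f_1$ to $f_0$ so that one point of type (a) is the origin and has multiplier $0$. Then
\[
x(\mu)=-\mu(I+\mu K)^{-1}w,\qquad K=A_0^{-1}A_1,\quad w=A_0^{-1}b_1\neq0.
\]
Let $U=\operatorname{span}\{w,Kw,K^2w,\ldots\}$, $r=\dim U$, $Q(\mu)=\det(I+\mu K|_U)$ and $X(\mu)=Q(\mu)x(\mu)\in U$. By Cramer's rule, $Q$ and the $r$ coordinates of $X$ are polynomials of degree at most $r$. They are linearly independent, because $x(0)=0$ and the Taylor coefficients of $x(\mu)$ span $U$. So they form a basis of the polynomials of degree at most $r$. It follows that they have no common zero, and that every polynomial of degree at most $2r$ has the form
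\[
\pi_q(\mu):=Q(\mu)^2q(x(\mu))
\]
for some polynomial $q$ of degree at most two on $U$. Note that $\pi_{f_1}=Q^2d'$ is nonzero and has degree at most $2r$.

Consider an exceptional marked point, with multiplier $\mu^*$, whose null vector $v$ lies in $U$. Then $Q(\mu^*)=0$, so $X(\mu^*)\ne0$. The identity $(I+\mu K)X=-\mu Qw$ shows that $X(\mu^*)$ is a multiple of $v$. Hence $\pi_q(\mu^*)$ is a positive multiple of $v^TSv$, and likewise $\pi_{f_1}(\mu^*)=0$. For this point we impose $\pi_q(\mu^*)=-1$. At a degenerate marked point $Q(\mu^*)\ne0$, so \eqref{eq:q2} prescribes the first two or three Taylor coefficients of $\pi_q$.

At each multiplier, the number of conditions is at most its multiplicity as a root of $\pi_{f_1}$. So there are at most $2r$ conditions in all, and Hermite interpolation gives $q$ on $U$. Extend it to $\R^n$ as $q(\Pi x)-M\|x-\Pi x\|^2$, where $\Pi$ is the orthogonal projection onto $U$. For large $M$, \eqref{eq:q1} then holds also for the vectors $v\notin U$.

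\emph{Step 3: perturbing the objective.} Replace $f_0$ by $f_0+\delta q$ with $\delta>0$ small. Near the multiplier $\mu^*$ of a degenerate marked point, the new dual function is analytic in $(\mu,\delta)$ and equals $d_\delta=d+\delta\theta+O(\delta^2)$. By \eqref{eq:q2}, as $\delta\to0$,
\[
\begin{cases}
\delta^{-1}d_\delta'(\mu^*+\sqrt\delta\,\tau)\to d'''(\mu^*)(\tau^2/2-1),&\mbox{if }m=2,\\
\delta^{-2}d_\delta'(\mu^*+\delta\tau)\to\tau+\mbox{const},&\mbox{if }m\ge3,
\end{cases}
\]
locally uniformly in $\tau\in\mathbb{C}$. In both cases $d'_\delta$ has a real zero near $\mu^*$ at which $d''_\delta>0$. By Lemma \ref{lem:index}, it gives a nearby nondegenerate KKT point with the same index and level.

The nondegenerate marked points persist, and their multipliers move by $O(\delta)$. At an exceptional point, with $\|v\|=1$, the simple zero eigenvalue of the Lagrangian Hessian becomes $\delta v^TSv+O(\delta^2)<0$, because $v^TA_1v=0$. So its level rises by one. Now all marked points are nondegenerate and have level at least $\kappa$.

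\emph{Step 4: passing to a generic instance.} Add a small positive multiple of $I$ to $A_1$, which makes it nonsingular without changing $\ind(A_1)$. Then take a sufficiently close generic instance by Corollary \ref{cor:dense}. This gives (i) and (iii). Some $A(\mu)$ still has at least $n-\kappa$ positive eigenvalues, so $\nu\le\kappa$ on an interval. Also $\nu\ge\kappa$ near a marked multiplier. Since $\nu$ changes by unit steps by \eqref{eq:level}, (ii) follows.
\end{proof}

\section{The number of the KKT points}\label{sec:number}

\subsection{On the instances with a given defect}
We first turn inequality \eqref{eq:key} into a statement about indices. The KKT points will be put into boxes. Each box has an integer label $k$ and two places, and each place can hold one point with a prescribed pair (index, level):
\[
\begin{array}{ll}
\mbox{a \emph{pole box} has the places}&(k,k)\ \mbox{ and }\ (k,k+1);\\
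\mbox{a \emph{gap box} has the places}&(k,k+1)\ \mbox{ and }\ (k+1,k+1).
\end{array}
\]

\begin{lemma}\label{lem:boxes}
For a generic instance, let $\mu_0\in\R$ be neither a pole nor a multiplier, and put $B=\nu(\mu_0)-C\ge0$. Treat $\mu_0$ as an extra point whose index and level are both $\nu(\mu_0)$. Then this point and all the KKT points fit into
\begin{itemize}
\item two \emph{standard} pole boxes for each label $k\ge\nu(\mu_0)$,
\item $B$ further pole boxes, with labels at least $\min_\mu\nu(\mu)$, and
\item $B+2C$ gap boxes.
\end{itemize}
If $\mu_0$ exceeds all multipliers, the KKT points use only one standard box of each label.
\end{lemma}

\begin{proof}
The $N$ multipliers and $\mu_0$ cut $\R$ into $N+2$ open intervals, which we call pieces. The poles of $d'$ are double, so $(\mu-\mu_0)d'(\mu)$ has a constant sign on each piece, and these signs alternate. Call a piece \emph{rising} if the sign is negative, and \emph{falling} otherwise. Since $N$ is even, there are $N/2+1$ rising pieces, and exactly one of them is unbounded. Each cut point is an endpoint of exactly one rising piece.

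Move away from $\mu_0$ in either direction. By \eqref{eq:level}, $\nu$ increases by one at each pole in a rising piece and decreases by one at each pole in a falling piece. The poles in falling pieces are those with $\sigma_i(\mu_0-\lambda_i)<0$, so there are exactly $B$ of them. Assign the pole $\infty$ to the unbounded rising piece, and regard it as one last upward step. Label each pole by the smaller of the two values of $\nu$ that its step joins.

The derivative $d'$ is positive on rising pieces to the left of $\mu_0$, and negative on those to the right. So $d''<0$ at the inner endpoint of a rising piece, unless that endpoint is $\mu_0$, and $d''>0$ at the outer endpoint if there is one. By Lemma \ref{lem:index} and the convention on $\mu_0$, the index equals the level at the inner endpoint, and equals the level minus one at the outer endpoint.

Open one pole box for each pole in a rising piece, with the label of that pole. If a rising piece has poles, its inner endpoint fits into the box of its first pole, and its outer endpoint fits into the box of its last pole. On each side of $\mu_0$, the upward and downward steps with label $k$ alternate, and the first can be upward only if $k\ge\nu(\mu_0)$. So each side needs one standard box for each $k\ge\nu(\mu_0)$, and at most one further box for each downward step. This gives the claims on pole boxes and the last assertion.

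Let $E$ be the number of rising pieces without poles. Each is bounded, and its two endpoints fill one gap box. Every occupied arc contains a piece that has a pole, so
\[
P\le(N/2+1-E)+B.
\]
By \eqref{eq:key}, $N/2+1\le P+2C$. Hence $E\le B+2C$.
\end{proof}

We can now prove the main upper bounds. Put $\omega=\min\{\ind(A_1),\ind(-A_1)\}$.

\begin{theorem}\label{th:upper}
Every instance of $(GTRE)$ with defect $\kappa$ has the following properties.\\
{\bf (i)} There are integers
\begin{equation}\label{eq:param}
0\le s\le\kappa,\qquad\alpha_1,\ldots,\alpha_s\ge\kappa,\qquad\beta_1,\ldots,\beta_{2\kappa-s}\ge\kappa-1
\end{equation}
such that
\begin{equation}\label{eq:main}
\sum_kN_kt^k\ \le\ 3t^\kappa+4\sum_{k>\kappa}t^k+2\sum_{i=1}^st^{\alpha_i}+(1+t)\sum_{i=1}^{2\kappa-s}t^{\beta_i}.
\end{equation}
{\bf (ii)} $N_k^*\le2\kappa+2$ for all $k$.\\
{\bf (iii)} $N_k\le3\omega+2$ and $N_k^*\le2\omega+1$ for all $k$.
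\end{theorem}

\begin{proof}
We may assume that isolated KKT points exist. Replacing $f_1$ by $-f_1$ if necessary, we may also assume that $\omega=\ind(A_1)$. Mark all isolated KKT points and pass to the generic instance of Theorem \ref{th:perturb}. A point counted by $N_k^*$ still has index $k$ and level $k+1$.

Apply Lemma \ref{lem:boxes} with $\nu(\mu_0)=\kappa$, and give a point of index $k$ the weight $t^k$. The marked points and $\mu_0$ have total weight $t^\kappa+\sum_kN_kt^k$, and they use only places of level at least $\kappa$. The standard boxes hold at most $4\sum_{k\ge\kappa}t^k$. There are $2B+2C=2\kappa$ other boxes. Let $s\le B\le\kappa$ of them be pole boxes with labels $\alpha_i\ge\kappa$; these hold at most $2t^{\alpha_i}$ each. Any remaining box with label $\beta\ge\kappa-1$ is a gap box or a pole box with label $\kappa-1$, and its usable places hold at most $(1+t)t^\beta$. A box with a smaller label has no usable place, and we take $\beta_i=\kappa-1$ for it. This proves (i).

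Each box has at most one place $(k,k+1)$, and at most two standard boxes have one. This proves (ii).

For (iii), take $\mu_0$ larger than all multipliers and finite real poles. Then $B+C=\nu(\mu_0)=\omega$, and Lemma \ref{lem:boxes} gives
\[
N_k\le2+2B+(B+2C)\le3\omega+2,\qquad N_k^*\le1+B+(B+2C)=2\omega+1.\qedhere
\]
\end{proof}

Every choice of the parameters \eqref{eq:param} does occur.

\begin{theorem}\label{th:lower}
Let $\kappa\ge0$, let $s,\alpha_i,\beta_i$ satisfy \eqref{eq:param}, and let $L$ be an integer not smaller than $\kappa$ or any $\alpha_i$ or $\beta_i$. Then some generic instance with $n=2L+2$ and defect $\kappa$ has
\begin{equation}\label{eq:exact}
\sum_kN_kt^k=3t^\kappa+4\sum_{\kappa<k\le L}t^k+t^{L+1}+2\sum_{i=1}^st^{\alpha_i}+(1+t)\sum_{i=1}^{2\kappa-s}t^{\beta_i}.
\end{equation}
\end{theorem}

\begin{proof}
Take the walk that descends by unit steps from height $L+1$ to height $\kappa$ and then ascends to $L+1$. For each $i\le s$, insert a detour in the ascending part: after a step from $\alpha_i$ to $\alpha_i+1$, go down once and up again. Place one pole on $\R$ for each step, in order, with sign $+$ for a downward step and $-$ for an upward step. Place a pole with sign $-$ at $\infty$. Each interval between consecutive poles inherits a height from the walk.

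Put one critical point in each interval whose end poles have opposite signs, and two in each other interval. For each $\beta_i$, put two more critical points in an interval of height $\beta_i+1$. With $C=\kappa-s$, this is a pattern in which every pole lies on its own arc, so $P=2(L+1-\kappa)+2s+1$. The signs of the poles change $2s+2$ times around the circle. Hence
\[
N=2P-(2s+2)+2(2\kappa-s)=2P+4C-2.
\]
By Theorem \ref{th:pattern} and Lemma \ref{lem:generic}, the pattern comes from a generic instance with $n=P+2C-1=2L+2$. By \eqref{eq:level}, the value of $\nu$ near $-\infty$ is $C+(L+1-\kappa+s)=L+1$. So $\nu$ follows the walk, and the defect is $\kappa$.

By Lemma \ref{lem:index}, an interval of height $\ell$ contributes the following to $\sum_kN_kt^k$, apart from the added pairs: $t^\ell$ if its end signs are $(+,-)$, $t^{\ell-1}$ if they are $(-,+)$, and $(1+t)t^{\ell-1}$ if they agree. Without the detours these contributions sum to
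\[
t^L+t^\kappa+2(1+t)\sum_{\kappa<\ell\le L}t^{\ell-1}+(1+t)t^L=3t^\kappa+4\sum_{\kappa<k\le L}t^k+t^{L+1}.
\]
Each detour adds $2t^{\alpha_i}$, and each added pair adds $(1+t)t^{\beta_i}$.
\end{proof}

Since $L$ may be arbitrarily large, the two theorems give an exact answer. For finitely supported nonnegative integers $(a_k)$, some instance with defect $\kappa$ has $N_k\ge a_k$ for all $k$ if and only if $\sum_ka_kt^k$ is bounded by the right side of \eqref{eq:main} for some parameters \eqref{eq:param}. For a single index this reads as follows.

\begin{corollary}\label{cor:kappa}
Over all instances with defect $\kappa$, in all dimensions,
\[
\max N_k=\begin{cases}0,&k\le\kappa-2,\\ 2\kappa,&k=\kappa-1,\\ 3\kappa+3,&k=\kappa,\\ 3\kappa+4,&k>\kappa.\end{cases}
\]
Moreover, $\max N_k^*=2\kappa+2$ for each $k\ge\kappa$, and the maximum of $\sum_k\max\{N_k-4,0\}$ is $4\kappa$.
\end{corollary}

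\begin{proof}
The last two terms of \eqref{eq:main} have coefficient sum $4\kappa$. They contribute at most $2\kappa$ to the coefficient of $t^{\kappa-1}$, and at most $2s+(2\kappa-s)\le3\kappa$ to any coefficient. Together with Theorem \ref{th:upper}(ii), this gives all the upper bounds.

For equality, use Theorem \ref{th:lower} with $s=0$ and $\beta_i=\kappa-1$ when $k=\kappa-1$, and with $s=\kappa$ and $\alpha_i=\beta_i=k$ when $k\ge\kappa$. The latter choice with $k>\kappa$ also attains $4\kappa$. For $N_k^*$ take $s=0$ and $\beta_i=k$. Each of the two intervals of height $k+1$, and each of the $2\kappa$ added pairs, then supplies a point of index $k$ and level $k+1$.
\end{proof}

\subsection{On the instances with a given dimension}

\begin{theorem}\label{th:fixed-n}
Let $0\le k\le n-1$. Over all instances of $(GTRE)$ in $\R^n$,
\[
\max N_k=\begin{cases}3k+3,&n\ge2k+2,\\ 3k+2,&n=2k+1,\\ 3(n-k),&n\le2k,\end{cases}
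\qquad\max\,(N_0+\cdots+N_k)=\min\{4k+3,\,2n\}.
\]
\end{theorem}

\begin{proof}
Corollary \ref{cor:kappa} gives $N_k\le3k+3$ for every value of $\kappa$. By \eqref{eq:main}, $N_0+\cdots+N_k$ is at most $3+4(k-\kappa)+4\kappa=4k+3$ if $k\ge\kappa$, and at most $2k+2$ if $k<\kappa$. It is at most $2n$ by Theorem \ref{th:perturb}. That theorem also lets us assume that the points are nondegenerate. Replacing $f_0$ by $-f_0$ then changes the index $k$ into $n-1-k$, so $N_k\le3(n-k)$. If $n=2k+1$, then $\omega\le k$, and Theorem \ref{th:upper}(iii) gives $N_k\le3k+2$.

For equality we use two families, with a parameter $h\ge0$. For $n=2h+2$, apply Theorem \ref{th:lower} with $\kappa=s=L=h$, $\alpha_i=h$ and $\beta_i=h-1$. It gives
\begin{equation}\label{eq:even}
\textstyle\sum_jN_jt^j=ht^{h-1}+(3h+3)t^h+t^{h+1}.
\end{equation}
For $n=2h+1$, take $C=0$, place $2h+1$ poles on $\R$ with signs $+,-,\ldots,+$, and place one with sign $-$ at $\infty$. The heights given by \eqref{eq:level} are $h+1,h,\ldots,h+1,h$. Put one critical point in each of the $2h+2$ intervals, and $2h$ more in an interval of height $h$. Then $N=4h+2=2P-2$, so the pattern comes from a generic instance. As in the proof of Theorem \ref{th:lower},
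\begin{equation}\label{eq:odd}
\textstyle\sum_jN_jt^j=ht^{h-1}+(3h+2)t^h.
\end{equation}

If $n\ge2k+2$, take \eqref{eq:even} with $h=k$ and add the squares of $n-2k-2$ new variables to $f_0$. This preserves indices and nondegeneracy, so both bounds are attained. Replacing $f_0$ by $-f_0$ gives the maximum of $N_k$ for $n\le2k$, and \eqref{eq:odd} gives it for $n=2k+1$. Finally, if $n\le2k+1$, the instance \eqref{eq:even} or \eqref{eq:odd} of dimension $n$ has $2n$ KKT points, all of index at most $\lfloor n/2\rfloor\le k$.
\end{proof}

\begin{example}\label{ex:six}
For $k=1$, both bounds are attained by the problem
\[
\begin{array}{ll}
\min&100x_1^2-2x_3^2+20x_4^2+400x_1+20x_2+2x_3+2x_4\\
\mbox{\rm s.t.}&x_1^2-x_2^2+x_3^2-x_4^2-1=0.
\end{array}
\]
Indeed,
\[
d'(\mu)=-1+\frac{40000}{(\mu+100)^2}-\frac{100}{\mu^2}+\frac1{(\mu-2)^2}-\frac1{(\mu-20)^2}
\]
has the signs $-,+,-,+,-,+,-,+,-$ near $-\infty,-100,0,2,4,10,20,30,+\infty$. So its eight zeros are real and simple. Their levels are $2,1,2,1,1,1,2,2$, and their indices are $1,1,1,1,0,1,1,2$. Thus $N_1=6$ and $N_0+N_1=7$.
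\end{example}

\subsection{On the problem $(GTR)$ and the local-nonglobal minimizers}
For $(GTR)$ we count the isolated KKT points with $\mu>0$. We also count the interior stationary point $-A_0^{-1}b_0$, with index $\ind(A_0)$, provided that $A_0$ is nonsingular and $f_1<0$ there.

\begin{corollary}
At most $3k+3$ of these points have index $k$, and at most $4k+3$ have index at most $k$. Both bounds are attained for $n\ge2k+2$. If $A(\mu)$ has at most $\kappa_+$ nonpositive eigenvalues for some $\mu\ge0$, then no index occurs more than $3\kappa_++4$ times.
\end{corollary}

\begin{proof}
Consider $\min\{f_0(x)\mid f_1(x)+z^2=0\}$, whose Lagrangian has the matrix $\operatorname{diag}(A(\mu),\mu)$. A counted boundary point $x$ gives a KKT point $(x,0)$ of the same index. It is isolated, since nearby KKT points have positive multipliers and hence $z=0$. The interior point gives a KKT point with $z>0$ and $\mu=0$. Its tangent space projects isomorphically onto $\R^n$, so it is nondegenerate of index $\ind(A_0)$. Increasing $\mu$ slightly in the last hypothesis shows that the new problem has defect at most $\kappa_+$. Now apply Theorem \ref{th:fixed-n} and Corollary \ref{cor:kappa}. For equality, take an extremal instance of $(GTRE)$ and replace $f_0$ by $f_0-Mf_1$ with $M$ large, which makes all multipliers positive.
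\end{proof}

We check finally that the counting theorems of \cite{ai2024} are contained in the results above.

\begin{corollary}[\cite{ai2024}]
If $A_0$ and $A_1$ are jointly definite, each of $(GTR)$ and $(GTRE)$ has at most two local-nonglobal minimizers. There is at most one if, in addition, $A_1$ is semidefinite or the pair is jointly negative definite.
\end{corollary}

\begin{proof}
By \cite[Theorems 2.18, 2.19 and 2.21]{ai2024}, such a minimizer satisfies \eqref{eq:kkt}, with $A(\mu)$ positive definite on $g^\perp$ and $A(\mu)\not\succeq0$. So it is counted by $N_0^*$. Theorem \ref{th:upper} gives $N_0^*\le2$ if $\kappa=0$, and $N_0^*\le1$ if $A_1$ is semidefinite.

Suppose that the pair is jointly negative definite and that $N_0^*\ge1$. Joint negative definiteness is an open condition, so by Theorem \ref{th:perturb} we may assume that the instance is generic. Then $C=0$ by \eqref{eq:normal}, and $\min\nu\le1$. If $\min\nu=0$, the matrices $A(\mu)$ include both a positive and a negative definite one. So $A_1$ is definite and $N_0^*\le1$. If $\min\nu=1$, apply Lemma \ref{lem:boxes} with $\nu(\mu_0)=1$. No pole box has a place of index $0$, and there is only $B+2C=1$ gap box. Again $N_0^*\le1$.
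\end{proof}

\section{Classification of the index sequences}\label{sec:class}
Theorem \ref{th:pattern} also determines the order in which the indices can appear on a prescribed quadric. By \eqref{eq:normal}, after an affine change of variables and multiplication of $f_1$ by a nonzero constant, every generic instance has
\begin{equation}\label{eq:quadric}
f_1(x)=x_1^2+\cdots+x_p^2-x_{p+1}^2-\cdots-x_n^2-1.
\end{equation}
The number $N$ of its KKT points is even. Given an even $N\ge2$ and integers $k_1,\ldots,k_N$, put $\ell_0=p$, $\ell_{N+1}=n-p$, and
\[
\ell_j=\begin{cases}k_j+1,&j\mbox{ odd},\\ k_j,&j\mbox{ even}\end{cases}\quad(1\le j\le N),\qquad m_j=(-1)^j(\ell_{j+1}-\ell_j)\quad(0\le j\le N).
\]

\begin{theorem}\label{th:sequence}
There is a generic instance with the constraint function \eqref{eq:quadric} whose KKT points, in increasing order of their multipliers, have the indices $k_1,\ldots,k_N$, if and only if
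\begin{equation}\label{eq:seq}
\min_{0\le j\le N}m_j\ge0,\qquad\sum_{j=0}^Nm_j\le n,\qquad\frac N2+m_0+m_N+\sum_{j=1}^{N-1}\max\{m_j-1,0\}\le n.
\end{equation}
\end{theorem}

\begin{proof}
{\bf ``$\Longrightarrow$''.} Let the multipliers cut $\R$ into the intervals $J_0,\ldots,J_N$, from left to right. As $d'\to-1$ at infinity, $d'$ has the sign $(-1)^{j+1}$ on $J_j$. By Lemma \ref{lem:index}, the $j$th KKT point has level $\ell_j$. The limits of $\nu$ at $-\infty$ and $+\infty$ are $\ell_0$ and $\ell_{N+1}$. So by \eqref{eq:level}, $J_j$ contains exactly $m_j$ poles. The intervals $J_N$ and $J_0$ form one arc together with the pole $\infty$. Therefore
\begin{equation}\label{eq:PC}
2C=n-\sum_{j=0}^Nm_j,\qquad P=1+\#\{1\le j\le N-1\mid m_j\ge1\}.
\end{equation}
The first two conditions in \eqref{eq:seq} follow. Substituting \eqref{eq:PC} shows that the third is equivalent to \eqref{eq:key}.

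{\bf ``$\Longleftarrow$''.} Since $\sum_j(-1)^jm_j=n-2p$, the sum $\sum_jm_j$ has the parity of $n$. So \eqref{eq:PC} defines an integer $C\ge0$. Form the pattern with $N$ critical points on $\R$, with a pole at $\infty$, and with $m_j$ poles and the sign $(-1)^{j+1}$ on $J_j$. It satisfies \eqref{eq:key}, so it comes from a generic instance \eqref{eq:normal} with $\gamma<0$. In this instance $A_1$ has $C+\sum_{j\text{ odd}}m_j=p$ positive eigenvalues. A linear change of variables and a positive scaling therefore bring $f_1$ to the form \eqref{eq:quadric}. The levels are $\ell_1,\ldots,\ell_N$ by \eqref{eq:level}, and the indices are $k_1,\ldots,k_N$ by Lemma \ref{lem:index}.
\end{proof}

In Example \ref{ex:six}, for instance, $(m_0,\ldots,m_8)=(0,1,1,1,0,0,1,0,0)$, and the last two conditions in \eqref{eq:seq} hold with equality.

\end{document}
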